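# Distillation Can Erase Byzantine Clients, and Learning Without Public Data Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation-based Federated Learning (FL), clients label a public dataset and the server trains on their labels. Experiments suggest that this is inherently more resilient to byzantine clients than sharing parameters. We prove such a separation for a notion of resilience that covers backdoors and all other hidden objectives. The *influence* of the byzantine clients is the largest total variation distance they can create between the trained model and an attack-free one.

Suppose that an $\alpha$-fraction of the clients is byzantine and that the target excess error is $\varepsilon$. Without public data, the optimal influence is exactly $(1-2\varepsilon)\alpha$ for every learnable class of infinite Littlestone dimension, including linear classifiers. This holds however much private data is available, so no defence improves on trusting one random client. With public data, one round of distillation drives the influence to zero for every class of finite VC dimension $d$. With $n$ examples per client, sufficiently many clients and $\alpha$ bounded away from $1/2$, it attains the optimal rate $\Theta\big(\alpha\sqrt{d/(n\varepsilon^2)}\big)$. Finally, we give a polynomial-time defence for arbitrary architectures and training procedures.

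## 1 Introduction

FL trains a model on data spread over many clients, some of which may be byzantine. In FedAVG (McMahan et al., 2017) and its robust variants, clients send model parameters. In FedDistill, they send predictions on an unlabeled public dataset, and the server trains a student model on the aggregated predictions.

Roux, Zimmer and Pokutta (2025) argued that the second design limits byzantine clients by construction, because they can only perturb bounded labels at fixed inputs. They bounded the resulting gradient error by $O(\alpha)$. They also introduced HIPS, which hides an attack inside the disagreement among honest clients and degrades every defence they tested. This leaves two questions. Can a defence neutralize attacks that it cannot detect? And does distillation offer a protection that no robust variant of FedAVG can offer?

Test accuracy is too coarse a measure for these questions. Robust variants of FedAVG also protect accuracy, and an accurate model may still contain a backdoor (Bagdasaryan et al., 2020), even one planted through labels alone (Jha et al., 2023). We therefore ask that no attack noticeably change the *distribution* of the trained model. Under this requirement, both questions have a positive answer. Our contributions are the following.

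1. **An exact separation.** We determine the optimal influence without public data for every class of finite VC dimension. It is $0$ if the Littlestone dimension is finite and $(1-2\varepsilon)\alpha$ otherwise. With public data it is always $0$ (Theorem 1). For large-margin classifiers, a separation appears in polynomial dimension and with a single public point (Proposition 2).
2. **The optimal rate.** With public data, the minimax influence is $\Theta\big(\alpha\sqrt{d/(n\varepsilon^2)}\big)$. One round of predictions attains it, although the lower bound allows arbitrary interaction (Theorems 3 and 4).
3. **An efficient defence.** ShapeGuard makes a whole run of FedDistill statistically close to an ideal run without byzantine clients. It works for every $\alpha<1/2$ and treats training as a black box (Theorem 5).

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the separation. Section 5 presents the optimal rate and the defences. All proofs are in Appendix A.

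## 2 Related Work

**Byzantine FedDistill.** Cronus (Chang et al., 2019) and ExpGuard (Roux et al., 2025) aim to keep the aggregate near the honest mean. They do not control what the remaining error encodes. Our defences build on the estimator for untrusted batches of Qiao and Valiant (2018) and on the filter of Allouah et al. (2025).

**Backdoors and targeted poisoning.** Ensemble certificates (Cao et al., 2021) and the theory of targeted poisoning (Hanneke et al., 2022; Chornomaz et al., 2025) concern the prediction at a given test point. Our security notion follows Goldwasser et al. (2025), who require a repaired model to be close in total variation to a canonical one. They achieve this for nearly Fourier-heavy targets under the uniform distribution, starting from one untrusted model. We have an honest majority and no trusted labels, and we treat all VC classes and all distributions.

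**Privacy and stability.** Private learnability is characterized by the Littlestone dimension (Alon, Livni, Malliaris and Moran, 2019; Bun et al., 2020). With public data it is characterized by the VC dimension (Alon, Bassily and Moran, 2019). Theorem 1 has the same shape, and we borrow from these works the Ramsey method and the use of public data to build a finite cover. Livni and Moran (2020) and Kalavasis et al. (2023) treat related stability notions.

Privacy and influence are nevertheless different. Private aggregation of teachers (Papernot et al., 2017) hides one client, whereas we must hide a constant fraction of them. The privacy lower bounds also do not locate the threshold $(1-2\varepsilon)\alpha$. To our knowledge, this threshold, the minimax rate and the guarantee of Theorem 5 are new.

## 3 Preliminaries

There are $N$ clients, each holding $n$ independent examples from an unknown distribution $P$ on $\mathcal X\times\{\pm1\}$. Section 5.3 allows more classes. The *public dataset* $U=(u_1,\dots,u_M)$ consists of further independent, unlabeled draws from $P$. A *protocol* $\Pi$ is any randomized interaction after which the server outputs a classifier $\hat h$. Protocols *without public data* have $M=0$. They include FedAVG with any aggregation rule, and even protocols in which clients upload their data.

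An *attack* fixes in advance a set $\mathcal B$ of at most $f=\alpha N$ clients and controls their messages. Here $f$ is a positive integer and $\gamma=\frac12-\alpha>0$. The attacker sees $P$, $U$, all private data and all messages. It does not see the private coins of the server. The **influence** is

$$\operatorname{Inf}(\Pi)=\sup_{P}\ \sup_{\text{attack}}\ \sup_{E}\ \big|\Pr\nolimits_{\text{attack}}(\hat h\in E)-\Pr\nolimits_{\text{no attack}}(\hat h\in E)\big|.$$

The event $E$ can be any property of the model, such as responding to a trigger or carrying a watermark. Our upper bounds also hold when $E$ depends on $U$.

Fix a class $\mathcal C$ of VC dimension $1\le d<\infty$ that satisfies the usual measurability conditions. Let $\operatorname{opt}=\inf_{h\in\mathcal C}\operatorname{err}_P(h)$. A protocol is **$\varepsilon$-accurate** if, without attack, $\mathbb E\operatorname{err}_P(\hat h)\le\operatorname{opt}+\varepsilon$ for every $P$. Its excess error under attack is then at most $\varepsilon+\operatorname{Inf}(\Pi)$. The output need not lie in $\mathcal C$. Throughout, $C$ denotes a sufficiently large absolute constant that may change between occurrences.

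## 4 The Byzantine Setting

The simplest defence is the *random dictator*: choose one client at random and output its local model. Its influence is at most $\alpha$. Replacing the output by a random constant classifier with probability almost $2\varepsilon$ lowers this to almost $(1-2\varepsilon)\alpha$. One might expect an honest majority with unlimited data to do much better. In general it can do so only with public data.

**Theorem 1.** *Let $\alpha\in(0,\frac12)$ be rational and let $\varepsilon\in(0,\frac12)$. Consider the infimum of $\operatorname{Inf}(\Pi)$ over all $\varepsilon$-accurate protocols, with any number of clients and examples.*

*(a) Without public data, if $\mathcal C$ has infinite Littlestone dimension, the infimum is $(1-2\varepsilon)\alpha$. Moreover, for every such protocol and every $\delta>0$, some attack raises the probability of some event from at most $\delta$ to at least $(1-2\varepsilon)\alpha-\delta$. In this attack, the byzantine clients follow the protocol on fixed, correctly labeled data.*

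*(b) Without public data, if $\mathcal C$ has finite Littlestone dimension, the infimum is $0$.*

*(c) With public data, the infimum is $0$, and one round of predictions on $U$ suffices.*

Part (a) applies to every class that contains thresholds on a line, including halfspaces and standard neural networks with real weights. The proof shows that an accurate model reveals the location of some training point with probability about $1-2\varepsilon$. That point belongs to a byzantine client with probability $\alpha$. A distilled model may also reveal its training points, but these are public points that the attacker did not choose.

The instance behind part (a) comes from Ramsey's theorem and is very large. If the model must have a margin, the same effect occurs in polynomial dimension. For $\theta\in\mathbb R^D$, let $P_\theta$ have a uniform label $y$ and input $x=y(\theta+v)$, where $v\sim\mathcal N(0,I/D)$. The median margin of a linear classifier $w$ is $\langle w,\theta\rangle$.

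**Proposition 2.** *Say that a protocol succeeds with probability $\pi$ if it outputs a vector with $\|w\|\le1$ and, without attack, $\Pr(\langle w,\theta\rangle\ge\frac15)\ge\pi$ whenever $\frac12\le\|\theta\|\le2$. Let $D/(N^2n\log N)\to\infty$.*

*Every such protocol without public data has influence at least $\alpha\pi-o(1)$. With one public point, a protocol that exchanges only predictions succeeds with probability $1-e^{-\Omega(D)}$ and has influence $e^{-\Omega(D)}$.*

## 5 Attacking and Defending FL with Public Data

We now determine how fast the influence can vanish. The relevant scale is

$$\eta_*=\sqrt{\frac{d}{n\varepsilon^2}}.$$

### 5.1 Attacking: one trigger suffices

**Theorem 3.** *Let $\varepsilon\le\frac18$ and $n\ge d/\varepsilon^2$. For all $N$ and $M$, every $\varepsilon$-accurate protocol satisfies*

$$\operatorname{Inf}(\Pi)\ge\frac{\alpha\eta_*}{68}-e^{-f/6}.$$

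*The bound is witnessed by the prediction at a single input.*

### 5.2 Defending: resampling a teacher

Each client splits its data into $k$ parts, trains one teacher on each part, and sends the $k$ label vectors that the teachers assign to $U$. The server robustly estimates the *distribution* of the label vector of an honest teacher. It draws one vector from this estimate and trains the student on it.

**Theorem 4.** *Let $\varepsilon\le\frac18$ and $n\ge Cd/(\gamma\varepsilon^2)$.*

*(a) With $M=O(d/\varepsilon^2)$ and all sufficiently large $N$, there is an $\varepsilon$-accurate one-round protocol in which clients send only predictions on $U$ and*
$$\operatorname{Inf}(\Pi)\le C\alpha\eta_*/\sqrt\gamma .$$

*(b) If clients may send arbitrary messages, there is an $\varepsilon$-accurate one-round protocol with $\operatorname{Inf}(\Pi)\le C\eta_*/\sqrt\gamma$ for which $N$ and $M$ need only be polynomial in $n$ and $1/\gamma$.*

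Theorem 3 and part (a) match up to a constant when $N$ is large and $\alpha$ is bounded away from $\frac12$. Protecting every property of the model therefore costs no more local data than protecting each single prediction. Part (a) needs $N$ exponential in $d$. Part (b) shows that, for fixed $\alpha$, the optimal rate itself does not require this.

### 5.3 Defending efficiently: ShapeGuard

Now consider $c$ classes and $T$ rounds of FedDistill. Local training is any randomized procedure that maps the broadcast model and $m$ examples to a predictor with values in the simplex $\Delta_c$. Server training is also arbitrary. Given $U$ and the broadcast model, let $X\in\Delta_c^M\subset\mathbb R^{cM}$ be the predictions of a teacher trained on $m$ fresh examples. Put $\mu=\mathbb EX$ and $S=\mathbb EXX^\top$.

Fix a tolerance $\tau\in(0,1]$ and let $\sigma^2=\tau^2/(c+1)$. In the **ideal run**, the server draws in every round

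$$Z\sim\mathcal N\big(\mu,\ \sigma^2(I+S/\sqrt M)\big),$$

projects $Z$ onto $\Delta_c^M$, and trains on the result. Since $\operatorname{tr}S\le M$, we have $\frac1M\mathbb E\|Z-\mu\|^2\le\tau^2$. The ideal run is thus FedDistill with infinitely many honest teachers and a little label noise. No client message enters it.

**Algorithm 1: one round of ShapeGuard.** CAF is the filter of Allouah et al. (2025), and matrices are treated as vectors with the Frobenius norm.

1. Client $i$ trains $k$ teachers on disjoint sets of $m$ examples and sends their predictions $X_{i1},\dots,X_{ik}$.
2. The server forms $\mu_i=\frac1k\sum_l X_{il}$ and $S_i=\frac1k\sum_l X_{il}X_{il}^\top$. It sets $\hat S=0$ and $J=\lceil\log_2\sqrt M\rceil$.
3. For $j=0,\dots,J$, with $\lambda_j=2^{J-j}\sqrt M$, it updates
$$W\gets(\lambda_jI+\hat S)^{-1/2},\qquad \hat S\gets W^{-1}\operatorname{CAF}\big((WS_iW)_i\big)W^{-1}.$$
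4. It sets $W\gets(\lambda_JI+\hat S)^{-1/2}$ and $\hat\mu=W^{-1}\operatorname{CAF}\big((W\mu_i)_i\big)$.
5. It draws $Z\sim\mathcal N\big(\hat\mu,\sigma^2(I+\hat S/\sqrt M)\big)$, projects it and trains.

**Theorem 5.** *Let $\eta,\delta\in(0,1)$ and $n\ge km$, where*

$$k\ge\frac{C\,c\,T}{\gamma^2\tau^2\eta^2}\Big(\sqrt M+\frac MN\log^2\frac{cMNT}{\delta}\Big).$$

*Fix any $P$, $U$ and attack. Let $E$ be any event about the labels and models of all rounds, and put $\pi=\Pr_{\rm ideal}(E)+\delta$. Then ShapeGuard satisfies*

$$\Pr\nolimits_{\rm attack}(E)\le\pi+\eta\sqrt\pi .$$

*In particular, its influence is $O(\eta+\delta)$. The same private data may be used in every round.*

An event that is negligible in the ideal run therefore stays negligible under attack, in contrast to Theorem 1(a).

The shape of the noise responds to attacks such as HIPS. An undetected attack can move the mean furthest along directions in which honest teachers disagree, and the variance along one such direction can be of order $M$. Adding more noise there hides the shift, but the attacker can then manipulate the shape of the noise. The factor $1/\sqrt M$ balances the two effects. With isotropic noise, the same analysis gives $M$ in place of $\sqrt M$.

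## 6 Discussion

The advantage of distillation established here comes from the public dataset, which supplies training inputs that the attacker can see but cannot choose. With it, byzantine influence can be removed without identifying any byzantine client. Without it, a random dictator is optimal for the standard model classes.

This protection is paid for in local data. By Theorem 3, adding clients cannot replace it. The positive results assume identically distributed honest data and an untampered public dataset, and we have not evaluated the defences experimentally. We also do not obtain the optimal rate, prediction-only messages and polynomial time in a single protocol. Whether the factor $\sqrt M$ in Theorem 5 is necessary with polynomially many clients remains open.

## A Theoretical Results

We use the following known results.

**(F1) VC theory.** On $m$ independent examples, the empirical errors of all $h\in\mathcal C$ are uniformly within $C\sqrt{d/m}$ of their means in expectation, and within $C\sqrt{(d+\log(1/\delta))/m}$ with probability $1-\delta$. The same holds for the empirical means of the products $hh'$. The class induces at most $(eM/d)^d$ labelings on $M\ge d$ points. For independent standard Gaussians $g_j$, we have $\mathbb E\sup_h M^{-1/2}\sum_jg_jh(u_j)\le C\sqrt d$.

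**(F2) Thresholds** (Shelah; see Alon, Livni, Malliaris and Moran, 2019). If $\mathcal C$ has infinite Littlestone dimension, there are arbitrarily long ordered lists of points on which $\mathcal C$ realizes every labeling $(-1,\dots,-1,+1,\dots,+1)$.

**(F3) Global stability** (Blondal et al., 2025, extending Bun et al., 2020). If $\mathcal C$ has finite Littlestone dimension, then for every $\varepsilon>0$ there are $\rho>0$, a sample size $m$ and a learner $A$ with the following property. For every $P$, some $h$ with $\operatorname{err}_P(h)\le\operatorname{opt}+\varepsilon$ is output by $A$ on $m$ examples with probability at least $\rho$.

**(F4) Untrusted batches** (Qiao and Valiant, 2018, Theorem 1.1). Let $\alpha<1/900$, and let every honest client send $k$ independent draws from a distribution $Q$ on $s$ elements. If $N\ge C(s+k+\log(1/\delta))/\alpha^2$, some estimator is within $C\alpha/\sqrt k$ of $Q$ in total variation with probability $1-\delta$, under every attack.

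**(F5) Filtering** (Allouah et al., 2025, Proposition 4.1). CAF runs in polynomial time and returns a convex combination of its $N$ inputs. For every set of $N-f$ inputs with empirical mean $\bar x$ and covariance $\Sigma$, its output is within $\sqrt{\kappa\|\Sigma\|}$ of $\bar x$. Here $\kappa=6\alpha(1-\alpha)/(1-2\alpha)^2\le\gamma^{-2}$.

### A.1 Protocols without public data

We first show that tracing the model to any one client yields an attack.

**Lemma 6.** *Let $\hat h$ be the attack-free output on datasets $\mathcal D_1,\dots,\mathcal D_N\sim P^n$, and let $\mathcal D'\sim P^n$ be independent. Let $0<\delta\le\alpha\pi$, and suppose that a binary test $\phi$ satisfies*

$$\Pr\big(\exists i:\ \phi(\hat h,\mathcal D_i)=1\big)\ge\pi,\qquad \Pr\big(\phi(\hat h,\mathcal D')=1\big)\le\delta^2/f .$$

*Then there are $f$ clients and fixed datasets for them such that running the protocol on these datasets raises the probability of some event from at most $\delta$ to at least $\alpha\pi-\delta$.*

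*Proof.* For a set $\mathcal B$ of size $f$ and datasets $(s_i)_{i\in\mathcal B}$, let $E=\{h:\phi(h,s_i)=1\text{ for some }i\in\mathcal B\}$. Let $a$ be the probability of $E$ when these clients use the $s_i$, and let $a_0$ be its probability without attack.

Choose $\mathcal B$ uniformly and the $s_i$ independently from $P^n$. The attacked run is then distributed as an honest run, independently of $\mathcal B$. The first traced client, if there is one, lies in $\mathcal B$ with probability $\alpha$. Hence $\mathbb Ea\ge\alpha\pi$. A union bound gives $\mathbb Ea_0\le\delta^2$.

Some choice therefore satisfies $a-a_0/\delta\ge\alpha\pi-\delta\ge0$. For this choice, $a\ge\alpha\pi-\delta$ and $a_0\le\delta a\le\delta$. ∎

**Proof of Theorem 1(a).**

*Upper bound.* Fix $0<\delta<\varepsilon$, and take $n$ large enough for local empirical risk minimization to have expected excess error at most $\delta$. With probability $1-2\varepsilon+2\delta$, output the model of a uniformly random client. Otherwise output a uniformly random constant classifier, whose expected error is $\frac12$. The excess error is at most $\delta+(\varepsilon-\delta)$, and the influence is at most $(1-2\varepsilon+2\delta)\alpha$.

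*The hard distribution.* Fix an $\varepsilon$-accurate protocol and let $K=Nn$. When all clients follow it, the protocol is a randomized map from $K$ examples to a classifier. Fix an even integer $R$ and an integer $b$, and take a long ordered list of points from (F2).

Color each $(K+2)$-subset of the list as follows. For every bijective assignment of its elements to the $K$ training positions and two test positions $t,t'$, and for every vector of training labels, record $\mathbb E[\hat h(t)\hat h(t')]$ rounded down to a multiple of $1/b$. Assignments are indexed by the ranks of the elements within the subset. The number of colors depends only on $K$ and $b$. By Ramsey's theorem, a sufficiently long list contains $Rb$ points whose $(K+2)$-subsets all have the same color.

Split these points into $R$ consecutive blocks of size $b$. Let $P$ be uniform on them, with label $-1$ on the first half and $+1$ on the second half. Then $\operatorname{opt}=0$. Let $a_r(h)$ be the average of $h$ on block $r$. Say that $h$ *jumps* between blocks $r$ and $r+1$ if $|a_r(h)-a_{r+1}(h)|>R^{-2}$.

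*Jumps occur only next to training points.* Condition on a training sample with distinct inputs, and suppose that blocks $r$ and $r+1$ contain none of them. All pairs $t<t'$ in the union of these blocks have the same position relative to the sample. Hence all the values $\mathbb E[\hat h(t)\hat h(t')]$ lie in one interval $[v,v+1/b]$ with $v\ge-1$. Expanding the square gives

$$\mathbb E\big(a_r(\hat h)-a_{r+1}(\hat h)\big)^2\le2\Big(\frac1b+\Big(1-\frac1b\Big)\Big(v+\frac1b\Big)\Big)-2v\le\frac6b .$$

Let $G$ be the event that every jump of $\hat h$ touches a block containing a training point. Markov's inequality and a union bound give

$$\Pr(G^c)\le\zeta:=\frac{K^2}{Rb}+\frac{6R^5}{b},$$

where the first term accounts for repeated inputs.

*The test.* Put $\phi(h,s)=1$ if some point of $s$ lies in a block touched by a jump of $h$. On $G$ there are at most $3K$ such blocks, so

$$\Pr\big(\phi(\hat h,\mathcal D')=1\big)\le3Kn/R+\zeta .$$

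If $G$ holds and no client is traced, then $\hat h$ has no jump at all. All block averages are then within $1/R$ of each other, so $\operatorname{err}_P(\hat h)\ge\frac12-\frac1{4R}$. Since the expected error is at most $\varepsilon$,

$$\Pr(\text{no client is traced})\le\frac{2\varepsilon}{1-1/(2R)}+\zeta .$$

Choose $R$ large and then $b$ large. The tracing probability is at least $1-2\varepsilon-o(1)$, and the false positive probability tends to $0$. Lemma 6 completes the proof. ∎

**Proof of Theorem 1(b).** Take $A$ and $\rho$ from (F3) for accuracy $\varepsilon/2$, and let $q(h)$ be the probability that $A$ outputs $h$. Fix $N$. Each client sends the outputs of $k$ independent runs of $A$ and $k$ further labeled examples. Let $\hat q(h)$ and $\hat e(h)$ be the medians over clients of the frequency and the empirical error of $h$. With $\beta=4\log(2/\rho)/\varepsilon$, the server outputs $h$ with probability proportional to $(\hat q(h)-\rho/2)_+\,e^{-\beta\hat e(h)}$. It outputs a fixed classifier if all weights vanish.

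Let $k\to\infty$. The honest frequencies converge to $q$ uniformly in $h$, because singletons have VC dimension one. The honest empirical errors converge for the at most $4/\rho$ classifiers with $q(h)\ge\rho/4$. Both limits hold in probability, uniformly in $P$. Each median lies between two honest values.

Hence, uniformly over $P$ and attacks, the output law converges in total variation to the law proportional to $\nu(h)e^{-\beta\operatorname{err}_P(h)}$, where $\nu=(q-\rho/2)_+$. Here we use that the normalizing constant is at least $e^{-\beta}\rho/2$. The influence therefore tends to $0$.

Since $\nu$ has total mass at most $1$, the Gibbs variational formula bounds the expected error of the limit by

$$-\frac1\beta\log\sum_h\nu(h)e^{-\beta\operatorname{err}_P(h)}\le\operatorname{opt}+\frac\varepsilon2+\frac{\log(2/\rho)}\beta=\operatorname{opt}+\frac{3\varepsilon}4 .$$

The protocol is thus $\varepsilon$-accurate for large $k$. ∎

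Theorem 1(c) follows from Theorem 4(a) by letting $n\to\infty$.

**Proof of Proposition 2.** The lower bound is a fingerprinting argument in the style of Dwork et al. (2015). Draw $\theta\sim\mathcal N(0,I/D)$, and write $z_j=y_jx_j=\theta+v_j$ for the $K=Nn$ examples. Given the examples and $w$, the vector $\theta$ is Gaussian with mean $\sum_jz_j/(K+1)$ and covariance $I/((K+1)D)$. Therefore

$$\sum_jv_j-\theta=\sum_jz_j-(K+1)\theta$$

is conditionally $\mathcal N(0,(K+1)I/D)$. Its inner product with $w$ is at least $-\frac1{10}$ with probability $1-o(1)$. Also $\|\theta\|\in[\frac12,2]$ with probability $1-o(1)$. Hence, for some fixed $\theta$ in this range, $\langle w,\sum_jv_j\rangle\ge\frac1{10}$ with probability at least $\pi-o(1)$.

Put $\phi(w,s)=1$ if $\sum_{(x,y)\in s}\langle w,yx-\theta\rangle\ge\frac1{10N}$. Some client is traced with probability at least $\pi-o(1)$. An independent dataset passes the test with probability at most $\exp(-D/(200N^2n))=o(1/N)$. Lemma 6 gives the lower bound.

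For the upper bound, let $x=y(\theta+v)$ be the public point. Each client sends $\operatorname{sign}\langle y_1x_1,x\rangle$, using one of its examples. The server takes the majority vote $\hat y$ and outputs $w=\hat yx/\|x\|$. By Gaussian concentration, except with probability $O(N)e^{-\Omega(D)}=e^{-\Omega(D)}$, all honest votes equal $y$ and

$$\frac{\langle\theta+v,\theta\rangle}{\|\theta+v\|}\ge\frac{\|\theta\|^2}{\sqrt{\|\theta\|^2+1}}-0.02\ge\frac15 .$$

On this event, the output is $(\theta+v)/\|\theta+v\|$ under every attack. ∎

### A.2 The optimal rate

**Proof of Theorem 3.** Let $x_1,\dots,x_d$ be shattered by $\mathcal C$. For $\theta\in[-4\varepsilon,4\varepsilon]^d$, let $P_\theta$ now be uniform on these points with $\mathbb E[y\mid x_i]=\theta_i$. The law of $U$ does not depend on $\theta$.

At a vertex of this cube, each prediction with the wrong sign adds $4\varepsilon/d$ to the error. On average, at most a quarter of the signs are therefore wrong. Averaging over vertices and coordinates gives an index $i$ and vertices $\theta^\pm$ that differ only in coordinate $i$ such that

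$$g(\theta^+)-g(\theta^-)\ge\tfrac12,\qquad\text{where } g(\theta)=\Pr\nolimits_{P_\theta,\ \text{no attack}}\big(\hat h(x_i)=1\big).$$

Divide this edge into $J=\lceil16/(\alpha\eta_*)\rceil\le17/(\alpha\eta_*)$ equal steps. For consecutive points $\theta,\theta'$, one example has $\chi^2$-divergence at most $\frac4{3d}(8\varepsilon/J)^2$. This also bounds the KL divergence, so Pinsker's inequality gives

$$t:=\operatorname{TV}(P_\theta^n,P_{\theta'}^n)\le\frac{8\varepsilon}J\sqrt{\frac nd}\le\frac\alpha2 .$$

As in Qiao and Valiant (2018), consider the distribution $Q=\max(P_\theta^n,P_{\theta'}^n)/(1+t)$. It dominates both $(1-\frac\alpha2)P_\theta^n$ and $(1-\frac\alpha2)P_{\theta'}^n$. Under either parameter, a run on independent $Q$-distributed datasets is thus obtained by corrupting each client independently with probability $\alpha/2$.

By the Chernoff bound, more than $f$ clients are corrupted with probability at most $e^{-f/6}$. Both $g(\theta)$ and $g(\theta')$ are therefore within $\operatorname{Inf}(\Pi)+e^{-f/6}$ of the same number. Summing over the steps gives $\frac12\le2J\big(\operatorname{Inf}(\Pi)+e^{-f/6}\big)$, which proves the claim. ∎

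**Proof of Theorem 4(a).** Take $m=M=\lceil Cd/\varepsilon^2\rceil$ and $k=\lfloor n/m\rfloor\ge n/(2m)$. A teacher minimizes the empirical risk on $m$ examples, with a fixed rule for ties. Given $U$, its label vector has a law $Q$ on the $s\le(eM/d)^d$ labelings induced by $\mathcal C$. The server replaces any other message by a fixed such labeling.

The student maps each labeling to a fixed member of $\mathcal C$ that realizes it. Suppose that it is trained on a draw from $Q$. By (F1), the teacher has expected excess error at most $\varepsilon/2$, and the expected disagreement between teacher and student is at most $\varepsilon/4$. This student therefore has expected excess error at most $3\varepsilon/4$.

Put $r=C\alpha/\sqrt{\gamma k}$ and $\delta=\min(r,\varepsilon/8)$, and let $N\ge C(s+k+\log(1/\delta))/(\alpha\gamma)^2$. We claim that some estimator $\hat Q$ satisfies $\operatorname{TV}(\hat Q,Q)\le r$ with probability $1-\delta$. For $\alpha<1/900$ this is (F4).

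For larger $\alpha$, fix a set $A$ of labelings. By Chebyshev's inequality, the frequency of $A$ at an honest client is within $1/\sqrt{\gamma k}$ of $Q(A)$ with probability at least $1-\gamma/4$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ fewer than $\gamma N$ honest clients fail for each of the $2^s$ sets. Every median frequency is then within $1/\sqrt{\gamma k}$ of $Q(A)$. Any distribution $\hat Q$ that is this close to all the medians satisfies $\operatorname{TV}(\hat Q,Q)\le2/\sqrt{\gamma k}\le r$. This proves the claim.

Let $\bar Q$ be the empirical distribution of all received vectors. The server samples from $\bar Q$ if $\operatorname{TV}(\bar Q,\hat Q)\le2r$, and from $\hat Q$ otherwise. Under any attack, the law of the sample is within $3r+\delta$ of $Q$.

Without attack, $\operatorname{TV}(\bar Q,Q)\le r$ with probability $1-\delta$, again by Hoeffding's inequality and a union bound. The server then uses $\bar Q$ with probability at least $1-2\delta$. Since $\mathbb E\bar Q=Q$, the law of the sample is within $2\delta$ of $Q$.

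The excess error is thus at most $3\varepsilon/4+2\delta\le\varepsilon$. The influence is at most $3r+3\delta\le C\alpha\eta_*/\sqrt\gamma$. ∎

**Proof of Theorem 4(b).** We combine a uniform median-of-means estimate (Lugosi and Mendelson, 2019), a Gaussian perturbation on public points (Block et al., 2024) and the exponential mechanism. The estimation error will split into two parts, and each source of randomness will hide one of them.

*Setup.* Let $F\subset\mathcal C$ contain one representative of each labeling of $U$, so that $\log|F|\le\ell:=d\log(eM/d)$. Write $\langle\cdot,\cdot\rangle_P$ and $\langle\cdot,\cdot\rangle_U$ for the population and empirical $L^2$ inner products. For $w\in\mathbb R^F$, let $g_w=\sum_hw_hh$. Put

$$\eta=\frac{\eta_*}{\sqrt\gamma},\qquad a=\frac2{\sqrt{\gamma n}},\qquad\sigma=\frac{\varepsilon}{C\sqrt d},\qquad\beta=\frac{C\ell}\varepsilon,\qquad b=\frac\eta\beta .$$

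By the assumption on $n$, both $a$ and $b$ are at most $\varepsilon/100$. Since $\ell$ is logarithmic in $M$, some $M$ polynomial in $n$ satisfies $M\ge C(d+\log(1/b))/b^4$. By (F1), with probability $1-b$ we have $|\langle h,h'\rangle_P-\langle h,h'\rangle_U|\le b^2$ for all $h,h'\in\mathcal C$. Fix such a $U$. Then

$$\|g_w\|_P\le\|g_w\|_U+b\|w\|_1,\qquad\min_{h\in F}\operatorname{err}_P(h)\le\operatorname{opt}+b^2. \tag{1}$$

Let $\xi(h)=\mathbb E[yh(x)]$ for $h\in F$. Client $i$ sends its empirical version $\xi_i\in\mathbb R^F$.

*A uniform median bound.* We claim that with probability $1-b$, for all $w$ and all byzantine messages,

$$\big|\operatorname{med}_i\langle w,\xi_i\rangle-\langle w,\xi\rangle\big|\le\omega(w):=a\|g_w\|_U+3b\|w\|_1 . \tag{2}$$

Let $s=\lceil32/(\gamma b^2)\rceil$, and let $\mathcal W$ be the set of averages of $s$ signed coordinate vectors. For fixed $w'\in\mathcal W$, Chebyshev's inequality shows that an honest client violates

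$$|\langle w',\xi_i-\xi\rangle|\le a\|g_{w'}\|_P \tag{3}$$

with probability at most $\gamma/4$. By Hoeffding's inequality, except with probability $(2|F|)^se^{-\gamma^2N/8}$, every $w'\in\mathcal W$ has fewer than $\gamma N/2$ honest violators. This probability is at most $b$ once $N$ exceeds a polynomial in $n$ and $1/\gamma$.

By homogeneity, it suffices to treat $\|w\|_1=1$. Following Maurey's sampling argument, average $s$ independent signed coordinate vectors with mean $w$ to obtain $w'\in\mathcal W$. Over this sampling, $\mathbb E\|g_w-g_{w'}\|_P^2\le1/s$, and $\mathbb E\langle w-w',\xi_i-\xi\rangle^2\le4/s$ for every honest $i$. By Markov's inequality, some $w'$ satisfies $\|g_w-g_{w'}\|_P\le b$ and has fewer than $\gamma N/2$ honest clients with $|\langle w-w',\xi_i-\xi\rangle|>b$.

There are at least $N/2+\gamma N$ honest clients. By (3) and (1), more than $N/2$ of them satisfy

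$$|\langle w,\xi_i-\xi\rangle|\le a(\|g_w\|_U+2b)+b\le\omega(w).$$

This proves (2).

*The output.* The server chooses a vector $\hat\xi$ that satisfies (2) in place of $\xi$ for all $w$, or $0$ if there is none. When (2) holds, $\langle w,\hat\xi-\xi\rangle\le2\omega(w)$ for all $w$. The function $\omega$ is the support function of the compact convex set

$$\big\{(\langle v,h\rangle_U+e_h)_{h\in F}:\ \|v\|_U\le a,\ \|e\|_\infty\le3b\big\}.$$

The separation theorem therefore gives

$$\hat\xi(h)=\xi(h)+\langle v,h\rangle_U+e_h,\qquad\|v\|_U\le2a,\quad\|e\|_\infty\le6b. \tag{4}$$

The server draws $z\sim\mathcal N(0,I_M)$ and sets $G(h)=M^{-1/2}\sum_jz_jh(u_j)$. It outputs $h\in F$ with probability proportional to $\exp\big(\beta(\hat\xi(h)+\sigma G(h))\big)$.

*Influence.* Removing $e$ from (4) changes each probability by a factor of at most $e^{12\beta b}$, which costs at most $12\beta b$ in total variation. Removing $v$ amounts to translating $z$ by $v/(\sigma\sqrt M)$. This vector has Euclidean norm at most $2a/\sigma$, so the translation costs at most $a/\sigma$. The resulting law depends only on $P$ and $U$. Including the two failure events,

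$$\operatorname{Inf}(\Pi)\le2(a/\sigma+12\beta b+2b)\le C\eta .$$

*Accuracy.* Exponential sampling loses at most $\ell/\beta$ in expectation against the maximum score. By (4), $\|\hat\xi-\xi\|_\infty\le2a+6b$. On the two good events, therefore,

$$\max_F\xi-\mathbb E\,\xi(\hat h)\le\ell/\beta+\sigma\,\mathbb E\max_FG+4a+12b\le\varepsilon,$$

where we used (F1). Since $\operatorname{err}_P=(1-\xi)/2$, the excess error is at most $\varepsilon/2+b^2+2b\le\varepsilon$. ∎

### A.3 Analysis of ShapeGuard

Covariance-shaped noise (Brown et al., 2021; Dagan et al., 2024) and recursive preconditioning (Kamath et al., 2019) are known from private estimation. Here the attacker affects the preconditioner, so we need an estimate that holds for all preconditioners at once.

**Lemma 7.** *Let $\zeta\in\mathbb R^q$ be a random vector with $\|\zeta\|\le\sqrt M$ and $\mathbb E\zeta\zeta^\top\preceq\sqrt M I$. For honest $i$, let the $\zeta_i$ be independent averages of $k$ independent copies of $\zeta$. With probability $1-\delta'$, for all byzantine vectors and all invertible linear maps $L$,*

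$$\big\|L^{-1}\operatorname{CAF}\big((L\zeta_i)_i\big)-\mathbb E\zeta\big\|\le\|L\|\,\|L^{-1}\|\,\Delta,\qquad\Delta^2=\frac C{\gamma^2k}\Big(\sqrt M+\frac MN\log^2\frac{qN}{\delta'}\Big).$$

*Proof.* Fix $N-f$ honest clients. Put $\Lambda=\log(qN/\delta')$ and $v_i=\zeta_i-\mathbb E\zeta$. An average of $l$ copies of $\zeta$ has expected distance at most $\sqrt{M/l}$ from $\mathbb E\zeta$. Changing one copy moves it by at most $2\sqrt M/l$. McDiarmid's inequality thus gives, with probability $1-\delta'/2$,

$$\max_i\|v_i\|^2\le R:=\frac{CM\Lambda}k,\qquad\Big\|\frac1{N-f}\sum_iv_i\Big\|^2\le\frac{CM\Lambda}{Nk}.$$

The matrices $Y_i=v_iv_i^\top\mathbf 1\{\|v_i\|^2\le R\}$ are independent and satisfy $0\preceq Y_i\preceq RI$ and $\mathbb EY_i\preceq(\sqrt M/k)I$. The matrix Chernoff bound (Tropp, 2012) gives

$$\Big\|\sum_iY_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|+R\log(2q/\delta')$$

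with probability $1-\delta'/2$. On both events, the honest empirical covariance has norm at most $C(\sqrt M+M\Lambda^2/N)/k$.

Applying $L$ multiplies this norm by at most $\|L\|^2$, and the error of the honest mean by at most $\|L\|$. The guarantee (F5) is deterministic, so it holds for all $L$ and all byzantine vectors simultaneously. Applying $L^{-1}$ finishes the proof. ∎

**Proof of Theorem 5.** We first fix the broadcast model and analyze one round.

*Moments.* Let $V_j=(\lambda_jI+S)^{-1/2}$ and $w=V_jX$. Since $\|X\|^2\le M$ and $\lambda_j\ge\sqrt M$, we have $\|w\|^2\le\sqrt M$. Also $\mathbb Eww^\top\preceq I$. For every matrix $B$,

$$\mathbb E(w^\top Bw)^2\le\sqrt M\,\mathbb E\|Bw\|^2\le\sqrt M\|B\|_F^2 .$$

Lemma 7 therefore applies to $V_jXX^\top V_j$ for $j=0,\dots,J$, and to $M^{1/4}V_JX$. Use it with $\delta'=\delta/(T(J+2))$, and let $\Delta$ be its value for $q=(cM)^2$. Call the round *good* if all $J+2$ conclusions hold. This has probability at least $1-\delta/T$. The assumption on $k$ ensures that

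$$\Delta\le\frac1{16},\qquad\Delta^2\le\frac{\eta^2\sigma^2}{48T}.$$

*Preconditioning.* We claim that in a good round, at the start of step $j$,

$$\tfrac12(\lambda_jI+S)\preceq\lambda_jI+\hat S\preceq2(\lambda_jI+S). \tag{5}$$

For $j=0$ this holds because $\hat S=0$ and $S\preceq MI\preceq\lambda_0I$.

Given (5), the matrix $A=WV_j^{-1}$ has singular values in $[2^{-1/2},2^{1/2}]$. The map $L(Y)=AYA^\top$ thus has condition number at most $4$, and it sends $V_jS_iV_j$ to $WS_iW$. By Lemma 7, the updated estimate satisfies

$$\|V_j(\hat S-S)V_j\|_F\le4\Delta. \tag{6}$$

For $j<J$ it follows that $\pm(\hat S-S)\preceq4\Delta(\lambda_jI+S)\preceq\frac12(\lambda_{j+1}I+S)$, which gives (5) for $j+1$. For $j=J$, inequality (6) shows that (5) also holds for the final $\hat S$. Lemma 7 with $L=M^{-1/4}WV_J^{-1}$ then gives

$$M^{1/4}\|V_J(\hat\mu-\mu)\|\le2\Delta. \tag{7}$$

*Comparing the Gaussians.* The ideal covariance is $\Gamma=\sigma^2M^{-1/2}V_J^{-2}$. Under the map $z\mapsto\Gamma^{-1/2}(z-\mu)$, the ideal law becomes $\mathcal N(0,I)$ and the real law becomes $\mathcal N(v,I+B)$. By (6) and (7), $\|B\|_F\le4\Delta\le\frac14$ and $\|v\|\le2\Delta/\sigma$.

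Work in an eigenbasis of $B$, with eigenvalues $b_l$. The second moment of the likelihood ratio under the ideal law is

$$\prod_l\frac{\exp\big(v_l^2/(1-b_l)\big)}{\sqrt{1-b_l^2}}\le\exp\big(2\|v\|^2+\|B\|_F^2\big)\le e^{24\Delta^2/\sigma^2}\le e^{\eta^2/(2T)}. \tag{8}$$

*All rounds.* Let $\Omega$ collect the private data and the coins of the clients and the attacker. Given $\Omega$ and the past labels and models, both the real Gaussian and the goodness of the current round are determined.

In the ideal run, the labels and models are independent of $\Omega$. The probability that some round is not good is therefore at most $\delta$ in that run, even though the data are reused.

Define a hybrid run that draws from the real Gaussian in good rounds and from the ideal Gaussian otherwise. It agrees with the real run until the first round that is not good. Let $E'$ be the event that $E$ occurs or that some round is not good. Then

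$$\Pr\nolimits_{\rm attack}(E)\le\Pr\nolimits_{\rm hybrid}(E'),\qquad\Pr\nolimits_{\rm ideal}(E')\le\pi .$$

Let $\mathcal R$ be the likelihood ratio of the hybrid run to the ideal run. Applying (8) conditionally in each round gives $\mathbb E_{\rm ideal}\mathcal R^2\le e^{\eta^2/2}\le1+\eta^2$. By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_{\rm hybrid}(E')=\Pr\nolimits_{\rm ideal}(E')+\mathbb E_{\rm ideal}\big[(\mathcal R-1)\mathbf 1_{E'}\big]\le\pi+\eta\sqrt\pi .$$

The same bound holds for the attack-free run. Both runs are thus within $O(\eta+\delta)$ of the ideal run in total variation, which bounds the influence. ∎
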